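# A Short Proof of the Nonparametric Identifiability of Finite Mixture Models with Covariates

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When diagnostic tests are evaluated without a gold standard, the observed results follow a mixture over unobserved disease classes. The error rates of the tests can be estimated only if this mixture determines its components. The main result of Wang and Zhou [1], stated in several versions as their Theorems 3–10, is a sufficient condition for this. A mixture of $L$ classes with conditionally independent tests is globally identifiable if the Kruskal ranks of three tests, or of three groups of tests, add up to at least $2L+2$. The tests may be categorical or continuous, and the model may include covariates.

Following Allman, Matias and Rhodes [2], the proof in [1] reduces the problem to Kruskal's uniqueness theorem for three-way arrays [3]. That theorem contains the difficulty, and it is quoted without proof. Here we give a complete argument from elementary linear algebra. Its central step is one application of the rank–nullity theorem. It handles all types of tests at once, and it proves Kruskal's theorem along the way.

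### 1.1 "Label Switching" and Covariates

A mixture can determine its classes only up to their names. With covariates, the names can also be exchanged at one covariate value and left alone at another, as is well known for mixtures of regressions [4, 5]. The hypotheses in [1] do not exclude this. The covariate theorems there must therefore be read with the labels matched across covariate values, which their proofs tacitly assume. We prove them in that sense, show by example that they are false otherwise, and give two conditions that make the matching automatic.

### 1.2 Previous Results

Kruskal's proof rests on his permutation lemma, as do the shorter versions by Stegeman and Sidiropoulos [6] and Landsberg [7]. Rhodes [8] instead combines simultaneous diagonalization with an induction over projections. Among recent proofs, that of Bhargava, Schulman and Sivan [9] is algorithmic. Taveira Blomenhofer and Lovitz [10] recover the factors from the components of contraction varieties and then match them. Sivan [11] uses alternating contractions, a theorem of Lovász on generic sections, and a spectral decomposition.

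The closest proof to ours, and the simplest earlier one that we know, is due to Lovitz and Petrov [12]. They prove a splitting theorem for product tensors by constructing an ear decomposition of a connected matroid, estimating ranks along the ears, and inducting on the number of factors. A short count then gives uniqueness under a condition weaker than Kruskal's. The condition in our Theorem 1 and the final count are theirs, and our Lemma 2 is a case of their splitting theorem.

Our contribution is to replace the whole proof of the splitting theorem by one exchange of subspaces. This exchange is the linear form of Dyson's $e$-transform from additive number theory. Hou, Leung and Xiang [13] used it to prove an analogue of Kneser's theorem for field extensions, and Mirandola and Zémor [14, Lemma 3.6] used it for coordinatewise products of codes. Li and Liu [15] applied the theorem of [14] to minimal dependencies among powers of linear forms, a symmetric counterpart of the setting of Lemma 2. We apply the exchange directly to the equation between two mixtures. This needs no Kneser theorem, stabilizer algebra or matroid. We know of no earlier proof of Kruskal's theorem by this route.

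### 1.3 Outline

Section 2 describes the model. Section 3 proves global identifiability, first without covariates and then with them. Section 4 summarizes the argument. No result from the references is used in the proofs.

## 2 Description of the Model

Let $D\in\{0,\dots,L-1\}$ be the latent class. Let the manifest variables $T_1,\dots,T_K$ take values in arbitrary measurable spaces and be independent given $D$. Write $\pi_d=P(D=d)$, and let $P_{kd}$ be the distribution of $T_k$ in class $d$. The observed distribution is

$$
P=\sum_{d=0}^{L-1}\pi_d\,P_{1d}\otimes\cdots\otimes P_{Kd}. \tag{1}
$$

We assume that every $\pi_d$ is positive, as the proofs in [1] do. Nothing can be learned about an empty class.

In the model with covariates, (1) holds at each design point $(x_w,z_w)$, $w=1,\dots,W$, with class probabilities $\pi_d^w=h_d(z_w^T\alpha_d)$ and distributions $P^w_{kd}$. A categorical variable satisfies

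$$
P^w_{kd}(\{j\})=g_{kjd}(x_w^T\beta_{kjd}), \tag{2}
$$

and a continuous variable satisfies

$$
P^w_{kd}((-\infty,t])=G_{kd}\bigl(H_{kd}(t)-x_w^T\beta_{kd}\bigr). \tag{3}
$$

The links $h_d$, $g_{kjd}$ and $G_{kd}$ are known and one-to-one. The parameter $\theta$ consists of the coefficients and the unknown transformations $H_{kd}$. We use the links only to recover the linear predictors from the probabilities, so polytomous logit models with a fixed reference category are covered as well.

## 3 Global Identifiability

### 3.1 Definition

Model (1) is *globally identifiable* at $(\pi_d,P_{kd})$ if, for every $L$-class parameter $(\pi_d^*,P_{kd}^*)$ giving the same $P$, there is a permutation $\sigma$ such that

$$
\pi^*_{\sigma(d)}=\pi_d,\qquad P^*_{k\sigma(d)}=P_{kd}\qquad\text{for all }k,d. \tag{4}
$$

No rank condition is imposed on the competing parameter, and some of its weights may be zero.

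The *Kruskal rank* $\operatorname{rank}_K M$ of a matrix with $n$ rows is the largest $\kappa\le n$ such that any $\kappa$ of its rows are linearly independent.

### 3.2 Models without Covariates

For a set $S$ of classes, put $r_k(S)=\dim\operatorname{span}\{P_{kd}:d\in S\}$.

**Theorem 1.** *Model (1) is globally identifiable at any parameter satisfying*

$$
\sum_{k=1}^K\bigl(r_k(S)-1\bigr)\ge 2|S|-1\qquad\text{whenever }|S|\ge2. \tag{5}
$$

The proof rests on the next lemma. Vectors in $\mathbb R^E$ are viewed as functions on $E$ and multiplied pointwise.

**Lemma 1.** *Let $E$ be a finite set with $|E|\ge2$, and let $\lambda\in\mathbb R^E$ have a nonzero sum over every nonempty proper subset of $E$. Suppose that subspaces $V_1,\dots,V_K\subseteq\mathbb R^E$ each contain the constant function $1$, and that*

$$
\sum_{e\in E}\lambda(e)\,v_1(e)\cdots v_K(e)=0\qquad\text{for all }v_1\in V_1,\dots,v_K\in V_K. \tag{6}
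$$

*Then $\sum_k(\dim V_k-1)\le|E|-2$.*

**Proof of Lemma 1.** Among all tuples of subspaces that satisfy the hypotheses and have the given sum of dimensions, take one with $\dim V_1$ largest. For $k\ge2$ and $u\in V_1$, consider replacing $V_1$ and $V_k$ by

$$
V_1'=V_1+uV_k,\qquad V_k'=\{v\in V_k: uv\in V_1\}.
$$

Both spaces contain $1$. The sum of dimensions is unchanged, because $v\mapsto uv$ maps $V_k$ onto $V_1'/V_1$ with kernel $V_k'$. Equation (6) is preserved, because for $a\in V_1$, $b\in V_k$ and $v\in V_k'$ we have

$$
(a+ub)\,v=a\,v+(uv)\,b,
$$

and each term on the right is an element of $V_1$ times an element of $V_k$. Maximality therefore gives $uV_k\subseteq V_1$ for every $u\in V_1$.

Thus $V_1$ contains $1$ and is closed under multiplication by any $v\in V_k$. It then contains every polynomial in $v$, and in particular the indicator of each level set of $v$. By (6), with the other factors equal to $1$, the sum of $\lambda$ over each level set is zero. The only nonempty level set is therefore $E$, so $v$ is constant.

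Hence $\dim V_k=1$ for all $k\ge2$. Finally, $V_1$ is orthogonal to $\lambda\neq0$, so $\dim V_1\le|E|-1$. $\square$

Integrating against test functions turns this into a statement about product measures.

**Lemma 2.** *Let $m_e=Q_{1e}\otimes\cdots\otimes Q_{Ke}$, $e\in E$, be products of finite signed measures, where $2\le|E|<\infty$. Suppose that $\sum_{e\in E}m_e=0$ and that no nonempty proper subsum is zero. Then*

$$
\sum_{k=1}^K\bigl(\dim\operatorname{span}\{Q_{ke}:e\in E\}-1\bigr)\le|E|-2.
$$

**Proof of Lemma 2.** Write $Q(g)=\int g\,dQ$. For a tuple $f=(f_1,\dots,f_K)$ of bounded measurable functions, write $m_e(f)=\prod_kQ_{ke}(f_k)$.

A nonzero signed measure on a product space is nonzero on some measurable rectangle. So each nonempty proper $S\subset E$ has a tuple $f^S$ with $\sum_{e\in S}m_e(f^S)\ne0$. On the finite-dimensional span of these tuples, the maps $f\mapsto\sum_{e\in S}m_e(f)$ are finitely many nonzero polynomials. Fix an $f$ at which none of them vanishes.

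Taking $S=\{e\}$ shows that every $Q_{ke}(f_k)$ is nonzero. Put

$$
\lambda(e)=m_e(f),\qquad V_k=\left\{\left(\frac{Q_{ke}(g)}{Q_{ke}(f_k)}\right)_{e\in E}: g\text{ bounded and measurable}\right\}.
$$

The choice $g=f_k$ gives $1\in V_k$. Equation (6) holds because $\sum_e m_e(g_1,\dots,g_K)=0$ for all $g_1,\dots,g_K$. Since row rank equals column rank, $\dim V_k=\dim\operatorname{span}\{Q_{ke}:e\in E\}$. Lemma 1 now gives the bound. $\square$

**Proof of Theorem 1.** Let $(\pi^*_d,P^*_{kd})$ give the same distribution. List the $L$ terms $\pi_d\bigotimes_kP_{kd}$ together with the nonzero terms among the $-\pi_d^*\bigotimes_kP^*_{kd}$. The list sums to zero, so it can be partitioned into minimal nonempty blocks with sum zero.

Consider a block with $p$ unstarred and $q$ starred terms. No term is zero, so $p+q\ge2$. If $p\ge2$, let $S$ be the set of classes of its unstarred terms. Condition (5) and Lemma 2, with the weights absorbed into the first factors, give

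$$
2p-1\le\sum_k\bigl(r_k(S)-1\bigr)\le p+q-2,
$$

so $q>p$. If $p\le1$, then $p+q\ge2$ gives $q>p$ unless $p=q=1$.

There are no more starred than unstarred terms in total, so every block has $p=q=1$. The blocks thus define a permutation $\sigma$ with

$$
\pi_d\bigotimes_kP_{kd}=\pi^*_{\sigma(d)}\bigotimes_kP^*_{k\sigma(d)}.
$$

Taking total masses and then marginals gives (4). $\square$

**Kruskal's Condition**

It remains to check that the hypotheses of [1] imply (5). The required inequality is also noted in [12].

**Lemma 3.** *Suppose that three matrices with $n$ rows each have Kruskal ranks $\kappa_1+\kappa_2+\kappa_3\ge2n+2$. For any set of $p\ge2$ row indices, the ranks of the three corresponding submatrices add up to at least $2p+2$.*

**Proof of Lemma 3.** The sum is at least $\sum_i\min(\kappa_i,p)$. Each $\kappa_i$ is at most $n$, so each is at least $2$. If two of them exceed $p$, this sum is at least $p+p+2$. Otherwise it is at least $(2n+2)-(n-p)\ge2p+2$. $\square$

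**Corollary 1.** *Let $A_1,A_2,A_3$ be disjoint nonempty subsets of $\{1,\dots,K\}$. For each $i$, choose finitely many events determined by $(T_k)_{k\in A_i}$, and let row $d$ of $M_i$ list their probabilities in class $d$. Model (1) is globally identifiable if*

$$
\operatorname{rank}_KM_1+\operatorname{rank}_KM_2+\operatorname{rank}_KM_3\ge2L+2.
$$

**Proof.** Regard each group $A_i$ as one manifest variable. The rows of $M_i$ are the images of its class distributions under one linear map, so $r_i(S)$ is at least the rank of the rows indexed by $S$. By Lemma 3, the three groups contribute at least $2|S|-1$ to the left side of (5). Any remaining variable contributes a nonnegative amount. Apply Theorem 1, and take marginals within the groups. $\square$

With response patterns as the events, Corollary 1 gives Theorems 3 and 4 and Corollary 2 of [1]. With the events $\{T\le t\}$ and the whole space, it gives Theorems 5 and 6 and Corollary 4. Corollaries 3 and 5 of [1] follow because $3L\ge2L+2$ for $L\ge2$, and the case $L=1$ is trivial.

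Kruskal's theorem for real arrays, which is Lemma 2 of [1], has also been proved. A real vector is a signed measure on a finite set, and our matching of terms used neither positivity nor normalization.

### 3.3 Models with Covariates

Let $M_{i[w]}$ be a matrix as in Corollary 1, computed at design point $w$, and put $M_i=\operatorname{diag}(M_{i[1]},\dots,M_{i[W]})$. Let $\mathbf X$ and $\mathbf Z$ have rows $x_w^T$ and $z_w^T$. The $W$ points may be any subset of a larger design.

**Theorem 2.** *Suppose that the following conditions hold at $\theta$.*

*(i) Either $\sum_{i=1}^3\operatorname{rank}_KM_i\ge2WL+2$, or $\sum_{i=1}^3\operatorname{rank}_KM_{i[w]}\ge2L+2$ for every $w$.*

*(ii) The matrices $\mathbf Z$ and $\mathbf X$ have full column rank. If some variable follows (3), so does $(\mathbf 1,\mathbf X)$.*

*Let $\theta^*$ give the same observed distributions as $\theta$. Then at each design point $w$, (4) holds for some permutation $\sigma_w$. If the labels are matched, meaning that every $\sigma_w$ is the identity, then $\theta^*=\theta$.*

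**Proof.** Fix $w$ and a set $S$ of at least two classes. Apply Lemma 3 to the matrices $M_i$ with $n=WL$, or to the matrices $M_{i[w]}$ with $n=L$. Padding rows with zeros does not change their rank. In either case, the rows indexed by $S$ in the three matrices $M_{i[w]}$ have ranks adding up to at least $2|S|+2$. As in Corollary 1, Theorem 1 gives $\sigma_w$.

When the labels are matched, inverting the links gives $\mathbf Z(\alpha_d-\alpha_d^*)=0$. For variables following (2) and (3), respectively, it gives

$$
\mathbf X(\beta_{kjd}-\beta^*_{kjd})=0,\qquad
\bigl(H_{kd}(t)-H^*_{kd}(t)\bigr)\mathbf 1-\mathbf X(\beta_{kd}-\beta^*_{kd})=0\quad\text{for all }t.
$$

By (ii), all these differences vanish. $\square$

Theorem 2 covers Theorems 7–10 and Corollaries 6–9 of [1], in the sense explained in Section 1.1. Condition (ii) is the design condition that their proofs use. The printed statements interchange the roles of $\mathbf X$ and $\mathbf Z$, and the extra unit of rank in their continuous case belongs to the column $\mathbf 1$, which multiplies $H_{kd}(t)$.

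**More on the Matching of Labels**

Conditions (i) and (ii) do not force the permutations $\sigma_w$ to coincide. Take two equally likely classes, three binary tests, logistic links, and $x=z=(1,s)^T$ with $s\in\{0,1\}$. Put $c=\log3$. For each test, consider these two choices of coefficients for a positive result:

$$
\beta_{k0}=(-c,0),\quad\beta_{k1}=(c,0)
\qquad\text{and}\qquad
\beta^*_{k0}=(-c,2c),\quad\beta^*_{k1}=(c,-2c).
$$

At $s=0$, both give the probabilities $1/4$ and $3/4$ in classes $0$ and $1$. At $s=1$, the second choice exchanges the classes. The observed distributions are therefore equal. The design matrices are invertible, and the Kruskal ranks add up to $12\ge2WL+2=10$. Yet only the first choice has zero slopes, so no single relabeling turns it into the second.

The same happens in (3) with $x=s$, standard normal $G_{kd}$, $H_{k0}(t)=t+1$ and $H_{k1}(t)=t-1$. There the slopes $(\beta_{k0},\beta_{k1})=(0,0)$ and $(2,-2)$ give the same mixture.

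Either of the following conditions removes the ambiguity. The first expresses the convention, mentioned in [1], that more severe disease gives higher test results. The second is a coverage condition in the spirit of Hennig [4].

**Corollary 2.** *Assume (i) and (ii), and let $\theta^*$ give the same observed distributions as $\theta$.*

*(a) Suppose that, for some fixed event $B$, the model requires $P((T_1,\dots,T_K)\in B\mid D=d)$ to increase strictly with $d$ at each design point. Then $\theta^*=\theta$.*

*(b) Suppose that the model is closed under relabeling of the classes, and that every partition of the design points into at most $L!$ parts has a part satisfying (ii). Then $\theta^*$ is a relabeling of $\theta$.*

**Proof.** In (a), each $\sigma_w$ preserves order and so is the identity. In (b), partition the design points by the value of $\sigma_w$ and choose a part satisfying (ii). Relabel $\theta^*$ so that $\sigma_w$ is the identity on that part, and apply Theorem 2 to it. $\square$

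For example, the design condition in (b) holds for a single scalar covariate that takes more than $L!$ distinct values.

## 4 Summary

The proof has three steps. An exchange of subspaces bounds the dimensions of the factors in a minimal vanishing sum of product measures. A count then shows that two representations of a mixture must cancel term by term. Finally, once the labels are matched, linear equations determine the regression coefficients and the transformations.

The argument uses the rank–nullity theorem, polynomial interpolation, and the fact that finitely many nonzero real polynomials are simultaneously nonzero at some point. It works with the class distributions themselves, so continuous and mixed-type tests need no discretization. The Jacobian criteria for local identifiability in [1] are separate from these global results and have not been revisited.
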